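# Higher-Order Stochastic Shielding: Total Variation Bounds for Spike Trains Driven by Large Ion Channel Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic shielding simulates channel noise by keeping random only the transitions that change a conductance. It performs well numerically, but it discards a fixed share of the variance, and its analysis under current clamp has been confined to leading order near a stable limit cycle. We show that the loss can be repaired without restoring any discarded noise source. We study a hierarchy of shielded models, the $r$th of which carries $r$ orders of cumulants of the hidden channel states as auxiliary variables. The case $r=1$ is the model of Schmandt and Galán. For populations of order $N$ channels and each $r\ge2$, we prove that the law of the whole voltage trace on $[0,T]$ is within total variation distance $O\big(\sqrt{(1+T)N^{1-r}}\big)$ of its law under the exact Markov model. We assume that the channel graph and its hidden components are strongly connected, that the rates are bounded above and below and depend on the channels only through the retained transitions, and that the channels start independently, with mean occupancy of order $N$ in every state. No stability of the voltage dynamics is assumed. For these models the power of $N$ is optimal. The proof rests on the conditional law of the hidden states having a stable generating polynomial. In the Hodgkin–Huxley model, only six of the 28 directed edges need to be random.

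## 1 Introduction

The random gating of ion channels makes the timing of action potentials irregular even under constant input [23]. The reference description of this channel noise is a hybrid process: each channel jumps on a state graph at voltage-dependent rates, while the voltage obeys a differential equation driven by the numbers of open channels. Much work has sought simpler descriptions with the same spike statistics [7, 8, 15, 18].

Many edges of a channel graph join states of equal conductance. Schmandt and Galán [20] proposed replacing the transitions along these *hidden* edges by their mean flux, and called the method stochastic shielding. Under voltage clamp, the variance lost in this way is a sum of edge importances [21, 22]. Pu and Thomas [19] extended the decomposition to current clamp. For a Langevin model near a stable limit cycle, they expressed the leading-order variance of the cycle time as a sum over edges. They also found numerically that shielding stays accurate where that expansion fails, including the regime in which the neuron skips spikes.

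Two questions remain. First, can shielding be justified under current clamp without a limit cycle, and for more than one statistic? The second part matters because, as [19] shows, even the variance of the interspike interval (ISI) depends on the detection threshold. Second, is the variance attributed to hidden edges necessarily lost when their noise is removed?

We address both questions for the discrete Markov model. The shielded model of order $r$ draws random events only on a set of *retained* edges, which includes all edges that change a conductance. These events drive a finite set of cumulants of the hidden states. We assume connectivity of the graph and of its hidden components, two-sided bounds on the rates, and independent, well-spread initial states (A1–A3 in §3.1). For every $r\ge2$ we prove

$$
d_{\rm TV}\big(\text{exact model},\ \text{order-}r\text{ model on }[0,T]\big)^2\ \le\ (1+T)\sum_\ell\left(\frac{C_\ell\,r^{h_\ell+6}}{N_\ell}\right)^{r-1}.
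$$

The distance is between the laws of the complete records of retained transitions, which determine the voltage. The index $\ell$ runs over channel populations, $N_\ell$ is the population size, and $h_\ell$ is the number of hidden degrees of freedom. The constants depend on the voltage dynamics only through the bounds on the rates.

For fixed $r$, the two models can therefore be coupled so that, with probability tending to one, they produce *identical* voltage traces for a time $o(N^{r-1})$. This holds whether the cell is oscillatory, excitable, bistable or chaotic. Letting $r$ grow extends the horizon to a stretched exponential in $N$. We also show that the power of $N$ cannot be improved for these models, and in particular that classical shielding is not asymptotically exact. Finally, on a limit cycle, we show how the hidden terms in the formula of Pu and Thomas are absorbed by the retained edges.

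The construction of the models is not new in kind. It is a moment closure of a filtering equation, as in the marginal-process method of Zechner, Koeppl, Bronstein and Duso [4, 6, 24]. Our contribution is the error estimate. It rests on the observation that the conditional generating polynomial of the channel counts is *stable*, in the sense used by Borcea, Brändén and Liggett [2], along every history. Stability bounds all conditional cumulants. It also forces negative correlations, and these make the linearized error equation a Markov evolution, which contracts.

Section 2 defines the models. Section 3 states and proves the main theorem. Section 4 treats sharpness and edge importance, and §5 discusses related work and limitations.

## 2 Definitions, Notation and Terminology

### 2.1 The Markov channel model

A *population* consists of $N$ channels moving on a directed graph with $d$ states and edge set $\mathcal E$. Edge $k$ has source $i(k)$, destination $j(k)$, stoichiometry vector $\zeta_k=e_{j(k)}-e_{i(k)}$ and per capita rate $\alpha_k(t)$. We write $X_i(t)$ for the number of channels in state $i$, so edge $k$ fires with intensity $\alpha_kX_{i(k)}$. **Inside a sum over edges, $i$ stands for $i(k)$.** Integrands against counting processes are evaluated at left limits.

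A model has finitely many populations, indexed by $\ell$. We omit $\ell$ when discussing a single one. In a single-compartment neuron $\alpha_k(t)=\alpha_k(V(t))$, where

$$
C_m\frac{dV}{dt}=I_{\rm app}(t)-g_L(V-V_L)-\sum_\ell\frac{g_\ell\cdot X^\ell}{N_\ell}\,(V-V_\ell),\tag{1}
$$

and the vector $g_\ell$ lists the conductances of the states.

### 2.2 Retained and hidden edges

Partition $\mathcal E$ into retained edges $\mathcal R$ and hidden edges $\mathcal H$. The connected components of the graph with edge set $\mathcal H$ are called *blocks*. We put

$$h=d-\#\{\text{blocks}\}.$$

Let $Y_k(t)$ count the transitions along $k\in\mathcal R$, and let $\mathcal F_t$ be the history of these counts in all populations. Channels start independently, each in a prescribed block. The number $n_B(t)$ of channels in a block $B$ is then $\mathcal F_t$-measurable.

We take the rates to be predictable functionals of $Y$. This is the case in (1) whenever all conductance-changing edges are retained, since $g_\ell$ is then constant on blocks and $V$ is determined by $Y$.

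For the Hodgkin–Huxley (HH) graphs, numbered as in [19], we retain potassium edges 7, 8 and sodium edges 13, 14, 19, 20. Each channel has two blocks, the open state and the rest. Thus $h=3$ for potassium and $h=6$ for sodium.

### 2.3 Conditional cumulants

Define

$$
G_t(z)=\mathbb E\Big[\prod_iz_i^{X_i(t)}\,\Big|\,\mathcal F_t\Big],\qquad K_t(\theta)=\log G_t(e^{\theta_1},\dots,e^{\theta_d}).
$$

Write $\partial_i=\partial/\partial\theta_i$. The conditional mean is $m=\nabla K(0)$. The conditional covariance is $P=\nabla^2K(0)$, with columns $P_i$. By the innovation theorem [3], the processes

$$M_k(t)=Y_k(t)-\int_0^t\alpha_km_{i(k)}\,ds,\qquad k\in\mathcal R,$$

are $\mathcal F_t$-martingales. They have no common jumps.

Once a history of $Y$ is fixed, the rates are known functions of time. Bayes' rule then gives the usual filter for counting observations [3, 4]. Up to normalization, it acts as follows.

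* **(F1)** If the population makes no retained transition in $(s,t]$, then $G_t(z)\propto G_s(Uz)$. Here $U_{ij}$ is the probability that one channel, under the given rates, goes from $i$ at time $s$ to $j$ at time $t$ without using a retained edge.
* **(F2)** If edge $k\in\mathcal R$ fires at time $t$, then $G_t\propto z_{j(k)}\,\partial G_{t-}/\partial z_{i(k)}$. Almost surely this happens only when $m_{i(k)}(t-)>0$.

Each operation involves the variables of one population only, so different populations remain conditionally independent. In terms of $K$, the two rules read

$$
dK=\sum_{k\in\mathcal H}\alpha_k(e^{\zeta_k\cdot\theta}-1)\,\partial_iK\,dt+\sum_{k\in\mathcal R}\Big\{\Big(\zeta_k\cdot\theta+\log\frac{\partial_iK}{m_i}\Big)dY_k-\alpha_k(\partial_iK-m_i)\,dt\Big\}.\tag{2}
$$

### 2.4 Shielded models of order $r$

For a power series $f$, let $f_{[q]}$ be its homogeneous part of degree $q$, and let $\Pi_rf=\sum_{q\le r}f_{[q]}$. When $\partial_if(0)>0$, set

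$$\Lambda_i(f)=\Pi_r\log\big(\partial_if/\partial_if(0)\big).$$

**Definition 1.** In the *shielded model of order $r\ge1$*, each population carries a polynomial $\tilde K_t$ of degree at most $r$, with $\tilde K_0=\Pi_rK_0$. Put $\tilde m=\nabla\tilde K(0)$. Edge $k\in\mathcal R$ fires with intensity $\alpha_k\tilde m_{i(k)}$, where $\alpha_k$ is the same functional of $Y$ as in the exact model, and

$$
d\tilde K=\sum_{k\in\mathcal H}\alpha_k\Pi_r\big[(e^{\zeta_k\cdot\theta}-1)\partial_i\tilde K\big]dt+\sum_{k\in\mathcal R}\Big\{\big(\zeta_k\cdot\theta+\Lambda_i(\tilde K)\big)dY_k-\alpha_k(\partial_i\tilde K-\tilde m_i)\,dt\Big\}.\tag{3}
$$

If some $\tilde m_i$ becomes negative, the model is continued in any nonexplosive way. Our results hold for every continuation.

For $r=1$, equation (3) is

$$d\tilde m=\sum_{\mathcal H}\alpha_k\tilde m_i\zeta_k\,dt+\sum_{\mathcal R}\zeta_k\,dY_k,$$

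which is classical stochastic shielding in continuous time. For $r=2$, writing $\tilde K=\tilde m\cdot\theta+\frac12\theta^\top\tilde P\theta$, it is

$$
\begin{aligned}
d\tilde m&=\sum_{\mathcal H}\alpha_k\tilde m_i\zeta_k\,dt+\sum_{\mathcal R}\Big\{\zeta_k\,dY_k+\frac{\tilde P_i}{\tilde m_i}\,(dY_k-\alpha_k\tilde m_i\,dt)\Big\},\\
d\tilde P&=\sum_{\mathcal H}\alpha_k\big(\tilde m_i\zeta_k\zeta_k^\top+\zeta_k\tilde P_i^\top+\tilde P_i\zeta_k^\top\big)dt-\sum_{\mathcal R}\frac{\tilde P_i\tilde P_i^\top}{\tilde m_i^2}\,dY_k .
\end{aligned}\tag{4}
$$

Call $f$ *invariant* if $f(\theta+s\mathbf 1_B)=f(\theta)$ for every block $B$ and every $s$. The exact filter satisfies

$$K(\theta+s\mathbf 1_B)=K(\theta)+s\,n_B.$$

Equation (3) preserves the same identity for $\tilde K$, with the same $n_B$, because every term other than $\zeta_k\cdot\theta\,dY_k$ is then invariant. Apart from the block counts, $\tilde K$ therefore has $\binom{r+h}{h}-1$ free coefficients. For HH at order two, that is 9 for potassium and 27 for sodium.

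**Definition 2.** Let $\mathbb P$ and $\mathbb P^{(r)}$ be the laws of $Y$ in the exact and shielded models. The *shielding error* is

$$d_T(r)=\sup_{A\in\mathcal F_T}\big|\mathbb P(A)-\mathbb P^{(r)}(A)\big|.$$

## 3 Accuracy of Higher-Order Shielding

### 3.1 Assumptions

We impose the following on each population.

* **A1.** The graph is strongly connected, and each block is strongly connected by hidden edges.
* **A2.** The rates are predictable functionals of $Y$, and $0<\alpha_{\min}\le\alpha_k(t)\le\alpha_{\max}$.
* **A3.** The channels start independently, each in a prescribed block, and $\mathbb EX_i(0)\ge\eta N$ for all $i$, where $\eta>0$.

**Remark 1.** A1 holds for any connected graph whose edges come in opposite pairs, provided each pair is retained or hidden together. A2 holds for (1) when the conductance-changing edges are retained, $g_L>0$, $I_{\rm app}$ is bounded and the rates are continuous and positive, because $V$ stays in a compact interval (cf. [19, Lemma 1]). A3 allows deterministic initial states. In particular the HH model is covered.

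### 3.2 Shielding Theorem

**Theorem 1.** *Assume A1–A3. There are constants $C_\ell$, each depending only on the partitioned graph of population $\ell$ and on $\alpha_{\min},\alpha_{\max},\eta$, such that the following hold for all $T\ge0$ and all population sizes.*

*(a) For every $r\ge2$,*

$$
d_T(r)^2\le(1+T)\sum_\ell\left(\frac{C_\ell\,r^{h_\ell+6}}{N_\ell}\right)^{r-1}.\tag{5}
$$

*(b) For $r=1$ and every $A\in\mathcal F_T$,*

$$
\mathbb P(A)\le(1+T)\sum_\ell C_\ell\left(\frac1{\log\big(1/\mathbb P^{(1)}(A)\big)}+\frac1{N_\ell}\right).
$$

**Remark 2.** The bounds are uniform over all feedback rules allowed by A2. They apply to time-varying inputs, compartmental models and networks. A random input independent of the channels can be included by conditioning on it.

**Remark 3.** Part (b) is a qualitative guarantee for classical shielding. Over a fixed time, as the populations grow, an event whose probability tends to zero under classical shielding also has vanishing probability in the exact model, however strongly the voltage dynamics amplifies fluctuations.

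The proof uses three lemmas. Constants $c,C>0$ may change from line to line and depend only on the data listed in the theorem. They never depend on $r$, $N$ or $T$.

**Lemma 1.** *Almost surely, for all $t$ and $i$:*

*(a) $K_t$ is analytic near the closed unit polydisc, and $|\partial_iK_t|\le13\,m_i$ on that polydisc.*

*(b) $P_{ij}\le0$ for $j\ne i$, and $P_{ij}=0$ if $i$ and $j$ lie in different blocks. Moreover $\sum_{j\ne i}|P_{ij}|=P_{ii}\le m_i$.*

*Proof.* Let $\Omega=\{z:\operatorname{Re}z_j>0\text{ for all }j\}$. Suppose that a polynomial $G$ has no zero in $\Omega$, and put $\psi_i=G^{-1}\partial G/\partial z_i$. With the other variables fixed, $\psi_i$ is a sum of terms $1/(z_i-a)$ with $\operatorname{Re}a\le0$. Hence

$$\operatorname{Re}\psi_i\ge0\quad\text{on }\Omega.\tag{6}$$

By the open mapping theorem, $\psi_i$ is either constant or has strictly positive real part. If $\psi_i(\mathbf 1)>0$, it has no zero in $\Omega$ in either case.

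It follows that (F2) preserves the absence of zeros in $\Omega$. So does (F1), because $U$ is nonnegative with positive diagonal and therefore maps $\Omega$ into itself. By A3, $G_0$ is a product of nonzero linear forms with nonnegative coefficients. Thus $G_t$ has no zero in $\Omega$ at any time, and (6) always holds.

(a) The function $K$ is analytic where all $|\operatorname{Im}\theta_j|<\pi/2$, and $\partial_iK=e^{\theta_i}\psi_i(e^\theta)$. Fix $\theta$ in the unit polydisc. The function $w\mapsto\psi_i(e^{w\theta})$ has nonnegative real part on $|w|<\pi/2$ and equals $m_i$ at $0$. Carathéodory's inequality gives

$$|\partial_iK(\theta)|\le e\,\frac{\pi+2}{\pi-2}\,m_i\le13\,m_i.$$

(b) Since $G$ is homogeneous, $\psi_i$ is homogeneous of degree $-1$. Let $z=\mathbf 1+\mathrm is\,e_j$ with $s>0$. For $0<\varphi<\pi/2$ we have $e^{-\mathrm i\varphi}z\in\Omega$, so $\operatorname{Re}\big(e^{\mathrm i\varphi}\psi_i(z)\big)\ge0$. Letting $\varphi\uparrow\pi/2$ gives $\operatorname{Im}\psi_i(z)\le0$. Dividing by $s$ and letting $s\downarrow0$ gives

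$$P_{ij}-m_i\mathbf 1_{\{i=j\}}=\frac{\partial\psi_i}{\partial z_j}(\mathbf 1)\le0.$$

Finally, $\sum_{j\in B}P_{ij}=0$ for every block $B$, since $n_B$ is $\mathcal F_t$-measurable. The remaining claims follow. ∎

**Lemma 2.** *There is $\eta_0\in(0,\eta)$, depending only on the data in Theorem 1, such that for every integer $n\ge0$,*

$$\mathbb P\big(\min_im_i(t)\le\eta_0N\text{ for some }t\in[n,n+1)\big)\le Ce^{-cN}.$$

*Proof.* See Appendix A. ∎

To measure the error of the closure we use a norm adapted to Markov evolutions. Let

$$\mathbb B=\{\theta\in\mathbb C^d:\ |\theta_i-\theta_j|\le1\text{ whenever }i,j\text{ lie in the same block}\}.$$

For $0<\rho<1$ and an invariant power series $f$, put

$$\|f\|=\sum_{q\ge0}\rho^q\sup_{\mathbb B}|f_{[q]}|.$$

This norm is submultiplicative, and $\Pi_r$ does not increase it. Every point of $\mathbb B$ can be moved into the unit polydisc by adding constants on blocks. So if an invariant function is analytic and bounded on that polydisc, Cauchy's estimate gives the same bound for each $\sup_{\mathbb B}|f_{[q]}|$.

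Let $\mathcal V$ be the space of real invariant polynomials of degree at most $r$ that vanish at $0$. Its dimension is at most $\nu=(r+1)^h$.

**Lemma 3.** *(a) For $f\in\mathcal V$, we have $|\partial_if(0)|\le\|f\|/\rho$ and $\|\partial_if\|\le3r\|f\|/\rho$.*

*(b) Let $Q_t$ be a measurable family of Markov generators with no transitions between blocks. Suppose that $(Q_t)_{i(k)j(k)}\ge\alpha_{\min}$ for $k\in\mathcal H$, and that $|(Q_t)_{ii}|\le|\mathcal E|\alpha_{\max}$. Then the operators $\mathcal A_tf=(Q_t\theta)\cdot\nabla f$ on $\mathcal V$, and the propagator $\mathcal U(t,s)$ of $\dot f=\mathcal A_tf$, satisfy*

$$\|\mathcal A_t\|\le Cr,\qquad\|\mathcal U(t,s)\|\le Ce^{-c(t-s)},$$

*uniformly in $\rho$.*

*Proof.* (a) The first bound holds because $e_i\in\mathbb B$. If $\theta\in\mathbb B$ and $|w|=1/q$, then $\theta+we_i\in(1+1/q)\mathbb B$. Cauchy's estimate gives

$$\sup_{\mathbb B}|\partial_i(f_{[q]})|\le q(1+1/q)^q\sup_{\mathbb B}|f_{[q]}|,$$

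and the second bound follows.

(b) The bound on $\mathcal A_t$ follows from (a) and $\|(Q_t\theta)_i\|\le C\rho$.

Let $\Phi(s,t)$ be the transition matrix generated by $Q$, so that $\partial_t\Phi=\Phi Q_t$. Then $\mathcal U(t,s)f=f\circ\Phi(s,t)$. If a hidden path of length $p$ leads from $i$ to $j$, then

$$\Phi(s,s+1)_{ij}\ge e^{-|\mathcal E|\alpha_{\max}}\alpha_{\min}^p/p!.$$

By A1, all entries of $\Phi(s,s+1)$ within a block are at least some $c\in(0,1)$. Doeblin's argument gives $\Phi(s,t)\mathbb B\subset\lambda\mathbb B$ with $\lambda=(1-c)^{\lfloor t-s\rfloor}$. The supremum of the part of degree $q\ge1$ is therefore multiplied by at most $\lambda^q\le\lambda$. ∎

### 3.3 Proof of Theorem 1

We work under $\mathbb P$ and drive (3) with the transitions of the *exact* model. Equations (2) and (3) then contain the same rates, which is why the voltage dynamics never enters the estimates. Steps 1–3 concern one population. Step 4 combines the populations.

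**Step 1. The error equation.** Put

$$L=\Pi_rK,\qquad D=L-\tilde K\in\mathcal V,\qquad\delta_i=\partial_iD(0)=m_i-\tilde m_i.$$

Note that $D_0=0$. Let $c_0$ be a small constant, to be fixed in Step 3. Until then, the constants $C$ do not depend on $c_0$. Suppose that

$$\frac{r^2\sqrt\nu}{c_0\sqrt N}\le\rho\le\frac{c_0}{r},\tag{7}$$

and define

$$b=\frac{c_0\rho^2N}{r^2},\qquad\sigma=\inf\big\{t:\ \min_im_i(t)\le\eta_0N\ \text{ or }\ \|D_t\|\ge b\big\}.$$

Before $\sigma$ we have $|\delta_i|\le b/\rho\le c_0^2N\le\eta_0N/2$, and hence $\tilde m_i\ge\eta_0N/2$. So (3) is in force up to and including time $\sigma$. All estimates on integrands below refer to times before $\sigma$, and extend to left limits at $\sigma$.

Set

$$R_i=\partial_iL/m_i,\qquad w_i=(\partial_iK/m_i)_{[r]},$$

so that $\Pi_r(\partial_iK/m_i)=R_i+w_i$. Because $R_i(0)=1$,

$$\Pi_r\log(\partial_iK/m_i)=\Lambda_i(L)+w_i.$$

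Now apply $\Pi_r$ to (2). The term $w_i$ drops out of the hidden-edge sum, since $e^{\zeta_k\cdot\theta}-1$ vanishes at $0$. We obtain

$$dL=\big[\text{right side of (3), evaluated at }L\big]+\sum_{\mathcal R}w_i\,dM_k.\tag{8}$$

The neglected cumulant thus enters only through a martingale.

Let $H_i=\Lambda_i(L)-\Lambda_i(\tilde K)$. Subtracting (3) from (8) and using $dY_k=\alpha_km_i\,dt+dM_k$ gives

$$
dD=\sum_{\mathcal H}\alpha_k\Pi_r\big[(e^{\zeta_k\cdot\theta}-1)\partial_iD\big]dt+\sum_{\mathcal R}\alpha_k\big[m_iH_i-\partial_iD+\delta_i\big]dt+d\mathcal M,\tag{9}
$$

where

$$\mathcal M_t=\sum_{\mathcal R}\int_0^{t\wedge\sigma}(H_i+w_i)\,dM_k.$$

**Step 2. The leading drift is a Markov evolution.** Let $p_i$ be the linear part of $R_i$. It equals $P_i\cdot\theta/m_i$ if $r\ge2$, and is zero if $r=1$. For $c_0\le1/100$, Lemma 1(a) gives

$$\|R_i-1\|\le14\rho,\qquad\|R_i-1-p_i\|\le14\rho^2,\qquad\|w_i\|\le13\rho^r.$$

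By the Neumann series,

$$\|1/R_i\|\le2,\qquad\|1/R_i-1+p_i\|\le C\rho^2.\tag{10}$$

Put $u_i=\partial_iD/(m_iR_i)$. By Lemma 3(a), for small $c_0$,

$$\|u_i\|\le\frac{6r\|D\|}{\rho\,\eta_0N}\le\frac12.$$

Since $\partial_i\tilde K=(1-u_i)\,\partial_iL$,

$$
H_i=\Pi_r\big[\log(1-u_i(0))-\log(1-u_i)\big]=\Pi_r\big[u_i-u_i(0)\big]+E_i,\qquad\|E_i\|\le2\|u_i\|^2.\tag{11}
$$

Using $m_iu_i(0)=\delta_i$, we find

$$m_iH_i-\partial_iD+\delta_i=\Pi_r\big[(1/R_i-1)\,\partial_iD\big]+m_iE_i.$$

For a hidden edge, $|\zeta_k\cdot\theta|\le1$ on $\mathbb B$, so $\|e^{\zeta_k\cdot\theta}-1-\zeta_k\cdot\theta\|\le\rho^2$. Together with (10), this turns (9) into

$$dD=\mathcal A_tD\,dt+F_t\,dt+d\mathcal M.\tag{12}$$

Here $\mathcal A_tf=(Q_t\theta)\cdot\nabla f$, with

$$(Q_t\theta)_i=\sum_{k\in\mathcal H:\,i(k)=i}\alpha_k(\theta_{j(k)}-\theta_i)-\sum_{k\in\mathcal R:\,i(k)=i}\alpha_k\,p_i(\theta),$$

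and

$$
\|F\|\le C\Big(r\rho+\frac{r^2\|D\|}{\rho^2N}\Big)\|D\|\le Cc_0\|D\|,\qquad\|H_i+w_i\|\le\frac{Cr\|D\|}{\rho N}+13\rho^r.\tag{13}
$$

For $r\ge2$, Lemma 1(b) gives

$$-p_i(\theta)=\sum_{j\ne i}\frac{|P_{ij}|}{m_i}\,(\theta_j-\theta_i).$$

The coefficients are nonnegative, vanish outside the block of $i$, and sum to at most one. So $Q_t$ is a Markov generator satisfying the hypotheses of Lemma 3(b). The same is true for $r=1$, where $p_i=0$.

**Step 3. A bound that is uniform in time.** Define

$$\Delta_n=\sup\{\|D_t\|:\ n\le t\le n+1,\ t\le\sigma\},\qquad\mathcal M_n^*=\sup_{n\le t\le n+1}\|\mathcal M_t-\mathcal M_n\|,$$

with $\sup\emptyset=0$, and let $\Delta=\sup_n(\mathbb E\Delta_n^2)^{1/2}$. This number is finite, because $\|D\|<b$ before $\sigma$ and the jump at $\sigma$ is bounded.

By John's ellipsoid theorem, $\mathcal V$ has a Euclidean norm lying between $\|\cdot\|$ and $\sqrt\nu\,\|\cdot\|$. Apply Doob's inequality and the martingale isometry in that norm. The intensities are at most $\alpha_{\max}N$, so (13) gives

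$$\big(\mathbb E(\mathcal M_n^*)^2\big)^{1/2}\le C\sqrt{\nu N}\,\Big(\frac{r\Delta}{\rho N}+\rho^r\Big).\tag{14}$$

For $t\le\sigma$, variation of constants in (12) gives

$$D_t=\int_0^t\mathcal U(t,s)F_s\,ds+\int_{(0,t]}\mathcal U(t,s)\,d\mathcal M_s.$$

The integrand $\mathcal U(t,s)$ depends on events after time $s$. However, $\mathcal M$ has finite variation, so the last integral is a pathwise Stieltjes integral and may be integrated by parts. For an integer $n'\le t$ and $t'=\min(n'+1,t)$,

$$
\int_{(n',t']}\mathcal U(t,s)\,d\mathcal M_s=\mathcal U(t,t')(\mathcal M_{t'}-\mathcal M_{n'})+\int_{n'}^{t'}\mathcal U(t,s)\mathcal A_s(\mathcal M_s-\mathcal M_{n'})\,ds.
$$

Lemma 3(b) and (13) now give, along every path,

$$\Delta_n\le C\sum_{n'\le n}e^{-c(n-n')}\big(c_0\Delta_{n'}+r\mathcal M^*_{n'}\big).$$

Taking $L^2$ norms and using (14),

$$\Delta\le C\Big(c_0+\frac{r^2\sqrt\nu}{\rho\sqrt N}\Big)\Delta+Cr\sqrt{\nu N}\,\rho^r.$$

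By (7) the bracket is at most $2c_0$. Fix $c_0$ so small that the first term is at most $\Delta/2$. Then

$$\Delta\le Cr\sqrt{\nu N}\,\rho^r.\tag{15}$$

If $\sigma\in[n,n+1)$, then either the event in Lemma 2 occurs or $\Delta_n\ge b$. Chebyshev's inequality and a union bound yield

$$\mathbb P(\sigma\le T)\le C(1+T)\Big(e^{-cN}+\frac{r^6\nu\,\rho^{2r-4}}{N}\Big).\tag{16}$$

**Step 4. Comparison of the laws.** Let $\tau=\min_\ell\sigma_\ell$. Up to time $\tau$, the ratio $\tilde m_i/m_i$ of the two intensities lies in $[\frac12,\frac32]$. By Girsanov's theorem for point processes [3], $\mathbb P^{(r)}$ has density $\Gamma_{T\wedge\tau}$ with respect to $\mathbb P$ on $\mathcal F_{T\wedge\tau}$, where

$$d\Gamma=-\Gamma\sum_\ell\sum_{k\in\mathcal R}\frac{\delta_i}{m_i}\,dM_k,\qquad\Gamma_0=1.\tag{17}$$

The relative entropy on this $\sigma$-field is

$$\mathsf H=-\mathbb E\log\Gamma_{T\wedge\tau}=\mathbb E\int_0^{T\wedge\tau}\sum_\ell\sum_{k\in\mathcal R}\alpha_k\Big(m_i\log\frac{m_i}{\tilde m_i}-m_i+\tilde m_i\Big)dt.$$

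The bracket is at most $\delta_i^2/\tilde m_i\le C\|D\|^2/(\rho^2N)$. By (15),

$$\mathsf H\le(1+T)\sum_\ell C_\ell\,r^2\nu_\ell\,\rho_\ell^{2r-2}.\tag{18}$$

If $A\in\mathcal F_T$, then $A\cap\{\tau>T\}\in\mathcal F_{T\wedge\tau}$. Pinsker's inequality therefore gives

$$\mathbb P(A)-\mathbb P^{(r)}(A)\le\mathbb P(\tau\le T)+\sqrt{\mathsf H/2}.\tag{19}$$

Passing to complements shows that the right side bounds $d_T(r)$.

*Part (a).* For each population, take $\rho$ equal to the left end of (7). If this exceeds $c_0/r$, then $r^6\nu>c_0^4N$, and (5) is trivial once $C_\ell\ge2^h/c_0^4$.

Otherwise the last term in (16) is at most $Cr^2\rho^{2r-2}$. For $r\ge2$ we also have

$$\rho^2\le\frac{Cr^{h+4}}N,\qquad r^2\nu\le C^{r-1},\qquad e^{-cN}\le\Big(\frac r{cN}\Big)^{r-1}.$$

Hence both $\mathbb P(\tau\le T)$ and $\mathsf H$ are bounded by a quantity $\varepsilon$ of the same form as the right side of (5). From (19) and $d_T(r)\le1$ we get $d_T(r)^2\le3\varepsilon$. Enlarging $C_\ell$ proves (a).

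*Part (b).* Take $\rho=c_0$. This satisfies (7) unless $N$ is bounded by a constant, in which case (b) is trivial. Then (16) and (18) give

$$\mathbb P(\tau\le T)\le(1+T)\sum_\ell\frac{C_\ell}{N_\ell},\qquad\mathsf H\le(1+T)\sum_\ell C_\ell.$$

Now apply the entropy inequality $\mathbb P(A')\log\big(1/\mathbb P^{(1)}(A')\big)\le\mathsf H+\log2$ to $A'=A\cap\{\tau>T\}$. ∎

**Corollary 1.** *Consider a model (1) satisfying A1–A3, with all conductance-changing edges retained. Keep the graphs, the number of populations and $\alpha_{\min},\alpha_{\max},\eta$ fixed. Put $N=\min N_\ell$ and $h=\max h_\ell$.*

*(a) Fix $r\ge2$ and let $T=o(N^{r-1})$. The exact and shielded models can be coupled so that their voltage traces coincide on $[0,T]$ with probability tending to one as $N\to\infty$.*

*(b) If $2\le r\le cN^{1/(h+6)}$, then $d_T(r)^2\le C(1+T)e^{-r}$.*

*Proof.* For (a), use a maximal coupling of the two laws of $Y$, and recall that $Y$ determines $V$. For (b), choose $c$ so that each ratio in (5) is at most $1/e$. ∎

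Part (a) covers every statistic of the recording at once, including ISI histograms, sample variances, serial correlations and counts of skipped spikes, under any spike-detection rule based on the voltage. Part (b) shows that, within its range, accuracy $\varepsilon$ requires only $r=O\big(\log((2+T)/\varepsilon)\big)$. The number of auxiliary variables is then polylogarithmic in $T/\varepsilon$, and horizons as long as $\exp(c'N^{1/(h+6)})$ can be reached.

## 4 Sharpness and Edge Importance

### 4.1 The power of $N$ is optimal

**Proposition 1.** *Fix $r\ge1$ and $T>0$, assume A1–A3, and let $N\to\infty$ with each $N_\ell/N$ tending to a positive limit. Suppose that:*

*(i) the initial fraction of channels in each block converges, and the channels in a block start from a common fixed distribution;*

*(ii) the rates converge in probability, uniformly on $[0,T]$, to deterministic continuous functions;*

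*(iii) for some retained edge $k_*$, its source $i_*$ has initial probability $p$ within its block, where the Bernoulli$(p)$ law has nonzero $(r+1)$th cumulant.*

*Then $\liminf_{N\to\infty}N^{(r-1)/2}\,d_T(r)>0$.*

Condition (ii) holds under voltage clamp, and for HH under constant current by the law of large numbers [16]. The cumulant in (iii) is a nonzero polynomial in $p$, so only finitely many values of $p$ are excluded. For $r=1$, every $p\in(0,1)$ is allowed, and the proposition says that the error of classical shielding does not tend to zero.

*Proof.* We write the proof for one population. Further populations add independent terms to the limit $J$ below. Choose $\rho$ as in Step 4. Then $\mathbb P(\sigma\le T)\to0$ by (16).

*Limits of the coefficients.* Write (8) at order $r+1$, substitute $dY_k=\alpha_km_i\,dt+dM_k$, and divide by $N$. The drift is a smooth function of the rates and of $\Pi_{r+1}K/N$. By Lemmas 1 and 2, with probability tending to one this polynomial stays in a compact set on which the drift is Lipschitz. The martingale term has variance $O(1/N)$. By (i), (ii) and Gronwall's inequality, $\Pi_{r+1}K/N$ converges in probability, uniformly on $[0,T]$, to a deterministic continuous limit. So do $x=m/N$ and $\mathcal A_t$.

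By the martingale central limit theorem, the processes $W_k=M_k/\sqrt N$ converge to independent Gaussian martingales with variances $\int\alpha_kx_{i(k)}\,dt$.

*The rescaled error.* Set

$$\xi_q=N^{(r-q-1)/2}D_{[q]}\quad(1\le q\le r),\qquad\xi_{r+1}=K_{[r+1]}/N.$$

We claim that, up to remainders tending to zero uniformly in probability,

$$\xi_q(t)=\int_0^t\mathcal A_s\xi_q\,ds+\sum_{\mathcal R}\int_0^t\frac{\partial_i\xi_{q+1}}{x_i}\,dW_k,\qquad1\le q\le r.\tag{20}$$

For $r=1$ this is exactly (12), because $F=H_i=0$.

For $r\ge2$ we have $\rho\asymp N^{-1/2}$, so $N^{(r-1)/2}\|D\|$ is comparable to $\sum_{q\le r}\sup_{\mathbb B}|\xi_q|$. By (15) it is bounded in probability, uniformly on $[0,T\wedge\sigma]$. Equations (11) and (13) give

$$\|F\|=o_P(1)\,\|D\|,\qquad\sqrt N\,\big\|H_i-(\partial_iD-\delta_i)/m_i\big\|=o_P(1)\,\|D\|.$$

By Lenglart's inequality, the martingale remainder is also negligible after rescaling. Taking homogeneous parts in (12) gives (20).

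*The limit of the likelihood ratio.* Define

$$J_t=\sum_{\mathcal R}\int_0^t\frac{\partial_i\xi_1}{x_i}\,dW_k.$$

Equation (17) becomes $d\Gamma=-N^{(1-r)/2}\,\Gamma\,dJ$.

We use the following consequence of [10]. If martingales with uniformly bounded expected quadratic variation converge in law jointly with their integrands, then the stochastic integrals converge jointly with them, and so do the solutions of linear equations that they drive. Hence $(\xi,J)$ converges in law to the solution of the limiting triangular system (20). Moreover, $N^{(r-1)/2}(1-\Gamma_{T\wedge\sigma})$ converges in law to

$$
\Xi=\begin{cases}J_T,&r\ge2,\\[2pt]1-\exp\big(-J_T-\tfrac12\langle J\rangle_T\big),&r=1,\end{cases}
$$

where $J$ now denotes the limit process.

Solving (20) from $q=r$ down to $q=1$ expresses $J_T$ as a sum of $(r+1)$-fold iterated Wiener integrals, one for each word of $r+1$ retained edges. Their kernels are deterministic and continuous, and distinct words give orthogonal integrals. For the word $(k_*,\dots,k_*)$, the kernel at the point where all times are zero equals

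$$\partial_{i_*}^{\,r+1}\xi_{r+1}(0)\big/x_{i_*}(0)^{r+1}.$$

This is a positive multiple of the cumulant in (iii). So $J_T$ has mean zero and positive variance.

It follows that $\mathbb E\,\Xi^+>0$ when $r\ge2$. When $r=1$, the exponential is a nonconstant positive supermartingale started at one, so its terminal value is below one with positive probability, and again $\mathbb E\,\Xi^+>0$. Finally,

$$d_T(r)\ge\mathbb E\big[(1-\Gamma_T)^+;\ \sigma>T\big],$$

and Fatou's lemma completes the proof. ∎

### 4.2 Where the importance of the hidden edges goes

Suppose that the mean-field version of (1) has a linearly stable limit cycle of period $T_0$. For one population, let $x(t)$ be the occupancy fractions along the cycle, and let $Z(t)$ be the corresponding components of the infinitesimal phase response curve. In the formula of Pu and Thomas [19, Theorem 1], the leading contribution of this population to the variance of the cycle time is $N^{-1}$ times the left side of (22) below.

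The deterministic counterpart of the covariance equation in (4) is the Riccati equation

$$
\dot S=\sum_{\mathcal H}\alpha_k\big(x_i\zeta_k\zeta_k^\top+\zeta_kS_i^\top+S_i\zeta_k^\top\big)-\sum_{\mathcal R}\alpha_k\frac{S_iS_i^\top}{x_i}.\tag{21}
$$

**Proposition 2.** *Assume A1, that the rates are continuous and positive along the cycle, and that all conductance-changing edges are retained. Then (21) has a $T_0$-periodic positive semidefinite solution with $S\mathbf 1_B=0$ for every block $B$. With $\tilde\zeta_k=\zeta_k+S_{i(k)}/x_{i(k)}$,*

$$
\sum_{k\in\mathcal E}\int_0^{T_0}\alpha_kx_i\,(\zeta_k\cdot Z)^2\,dt=\sum_{k\in\mathcal R}\int_0^{T_0}\alpha_kx_i\,(\tilde\zeta_k\cdot Z)^2\,dt.\tag{22}
$$

*Proof.* By irreducibility, all $x_i$ are positive on the cycle. Equation (21) is a Kalman–Bucy Riccati equation. Its solution from $S(0)=0$ is positive semidefinite, and is dominated by the solution of the linear equation obtained by dropping the last sum. That linear solution annihilates each $\mathbf 1_B$, and it is bounded by the Doeblin estimate in Lemma 3. By the comparison principle for Riccati equations, the sequence $S(nT_0)$ is nondecreasing. Its limit is the initial value of a periodic solution with the stated properties.

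Let $A=\sum_{\mathcal E}\alpha_k\zeta_ke_i^\top$ be the mean-field rate matrix. Rearranging (21) gives

$$\dot S-AS-SA^\top=\sum_{\mathcal E}\alpha_kx_i\,\zeta_k\zeta_k^\top-\sum_{\mathcal R}\alpha_kx_i\,\tilde\zeta_k\tilde\zeta_k^\top.$$

The adjoint equation for the phase response has the form $\dot Z=-A^\top Z+\beta(t)\,g$, where $\beta$ is a scalar and $g$ is the conductance vector. Since $g$ is constant on blocks, $Sg=0$. Hence

$$\frac d{dt}\big(Z^\top SZ\big)=Z^\top(\dot S-AS-SA^\top)Z.$$

Integrating over one period gives (22). ∎

The vector $\tilde\zeta_k$ is the mean-field form of the jump that $\tilde m$ makes in (4) when edge $k$ fires. In the HH model each open state is a block by itself, so $\tilde\zeta_k=\zeta_k$ on the three closing edges. The entire importance of the 22 hidden edges is therefore transferred to the three opening edges.

## 5 Discussion

Edge importance measures how much variability originates in a given molecular transition. Theorem 1 shows that, under A1–A3, this variability can be reproduced without generating it on that edge. Hidden fluctuations reach the voltage only by altering the intensities of retained transitions, and a finite set of cumulants predicts those intensities to any prescribed order in $1/N$. Classical shielding is the first member of this hierarchy, and the second member is already asymptotically exact.

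### 5.1 Relation to Other Methods

Fluid limits and diffusion approximations [9, 16] compare trajectories on bounded time intervals. Without stability assumptions on the dynamics, their Gronwall constants grow exponentially with $T$. We compare intensities along a common history, which is why (5) grows only linearly. Earlier analyses of shielding [19, 21, 22] compute the leading-order variance lost at order one, and do not compare the laws of paths.

Simulating part of a reaction network from an approximate filter for the rest was proposed in [24] and developed in [4, 6]. Kalman filters have been used to infer channel kinetics from macroscopic currents [13, 14], and (4) is a counting-process relative of them. Picard [17] proved small-noise efficiency of the extended Kalman filter for diffusions. Ben Hammouda et al. [1] analyze the error of a projected filter for reaction networks. Time-uniform bounds obtained from filter contraction appear, for example, in Cohen and Fausti [5]. We know of no earlier bound for cumulant closures that holds to every order, on path space, and uniformly over feedback.

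The closure properties of stable polynomials used in Lemma 1 are classical. Their link with negative dependence is developed in [2], and their preservation by independent Markov chains in [12]. Bounding cumulants through zero-free regions is also a known technique [11]. Here these tools are applied to the filter, where they both bound the closure error and prevent it from accumulating.

### 5.2 Limitations

We have not estimated the constants $C_\ell$ or run simulations. The constants deteriorate when some state is rarely occupied, as some HH sodium states are between spikes. The theorem therefore does not certify accuracy at a given physiological channel count. At such counts, an implementation would also need a sensible rule for negative $\tilde m_i$.

The number of retained events is still proportional to $N$, and we make no claim about speed relative to Langevin methods. For current clamp, all conductance-changing edges must be retained. Our six HH edges thus differ from the six used in [19], which omit sodium edges 13 and 14. Effects that make the rates depend directly on hidden states, such as gating currents, fall outside A2.

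Proposition 1 establishes the optimal power of $N$ for the models (3) at fixed $T$. It does not show that the dependence on $T$ or $r$ in (5) is optimal, nor does it rule out better reductions of another form. Finally, a total variation bound gives no relative accuracy for events rarer than the bound itself.

## Appendix A. Proof of Lemma 2

Construct the exact model from independent unit-rate Poisson processes on $[0,\infty)\times[0,\alpha_{\max}]$, one for each channel and each edge. At a point $(t,y)$ belonging to edge $k$, the channel moves along $k$ if it is in state $i(k)$ and $y\le\alpha_k(t)$.

Fix a state $i$. By A1 there is a spanning tree directed towards $i$. List its edges in order of decreasing tree distance from their source to $i$.

For $n\ge1$, call a channel *good* if both of the following hold:

* Its Poisson points in $[n-1,n)$ consist of exactly one point for each tree edge, in the listed order, each of height at most $\alpha_{\min}$.
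* It has no points in $[n,n+1)$.

A good channel is in state $i$ throughout $[n,n+1)$, whatever its earlier state and whatever the feedback. Different channels are good independently, with a fixed positive probability.

For $n=0$, call a channel good if it starts in state $i$ and has no points in $[0,1)$. These events are again independent, and by A3 the expected number of good channels is at least $\eta Ne^{-|\mathcal E|\alpha_{\max}}$.

Let $B_n$ be the event that $X_i(t)<3\eta_0N$ for some $i$ and some $t\in[n,n+1)$. For small enough $\eta_0$, Chernoff's bound gives $\mathbb P(B_n)\le Ce^{-cN}$.

For $t\in[n,n+1)$, using right-continuous versions,

$$m_i(t)\ge3\eta_0N\big(1-\mathbb P(B_n\mid\mathcal F_t)\big).$$

So $m_i(t)\le\eta_0N$ forces the martingale $\mathbb P(B_n\mid\mathcal F_t)$ to reach $2/3$. By Doob's maximal inequality, this has probability at most $\frac32\mathbb P(B_n)$. ∎
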